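# A Parity Proof of the Orthogonality Theorem for Strikwerda's Generalized Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Strikwerda's method solves $(I+S)x=b$ for a real skew-symmetric matrix $S$. Its main theorem says that, in exact arithmetic, the images of the search directions under $I+S$ are mutually orthogonal, so that the method terminates. We give a short, self-contained proof based on the fact that the directions are alternately even and odd polynomials in $S$ applied to the initial residual. The other orthogonality relations follow, and a single estimate yields all of Strikwerda's bounds on the residual norms. The results carry over to real matrices with positive definite symmetric part.

AMS (MOS) Subject Classification: 65F10

Key Words: Conjugate Gradient Method, Skew-symmetric Matrices, Minimal Residual, Parity

## Significance and Explanation

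The two coefficients of Strikwerda's iteration add up to one. In the original analysis this fact emerges at the end of a chain of inner product identities, on which the orthogonality theorem then depends. Here it is the starting point. It gives every search direction a definite parity, and directions of opposite parity satisfy the theorem whatever the step lengths are. The remaining pairs need one line.

## 1. Introduction

We consider the method of Strikwerda (1981) for the system

$$(1.1)\qquad (I+S)x=b,$$

in which $S$ is a real skew-symmetric $N\times N$ matrix. Arithmetic is exact throughout. The main result of that report, its Theorem 3.1, is that the vectors $(I+S)p^k$ are mutually orthogonal, where the $p^k$ are the search directions.

Strikwerda first derives the coefficients $\alpha_k,\beta_k$ by minimization. Through his identities (2.8)–(2.15) he obtains the theorem for consecutive directions, together with the formula $\beta_k=|r^{k+1}|^2/|r^k|^2=1-\alpha_k$. An induction with three cases follows, in which directions two steps apart require a further cancellation.

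The shortest earlier route known to us uses the equivalence, for (1.1), of Orthomin(1) with the generalized conjugate residual method. This is due to Eisenstat, Elman and Schultz (1983), and a brief proof is in Idema and Vuik (2023, Theorem 2.2). There $\beta_k$ is defined as a Gram–Schmidt coefficient. To reach Strikwerda's theorem one must still evaluate that coefficient and find it equal to $1-\alpha_k$, which is the calculation in his section 2.

The proof in section 3 needs neither that evaluation nor the cancellation, and it uses no relation between successive residual norms. We observe that $p^k$ is the even or the odd part of the residual $r^k$. This settles every pair of directions an odd number of steps apart, including consecutive ones, before any induction on orthogonality begins. The formula for $\alpha_k$ enters only in the last step.

Our contribution is this use of parity, and the other ingredients are known. The recurrence (3.3), which we rederive, is Strikwerda's. The orthogonality of even and odd Krylov vectors is used for $Sx=b$ by Eisenstat (2015, Lemma 1). A related pattern of zeros is found by Idema and Vuik (2023, Theorem 3.1) by computing Givens rotations. Moving a matrix across the inner product, as we do for directions of equal parity, is the usual device for short recurrences and occurs in both earlier proofs.

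Sections 4 and 5 recover the convergence estimates and the case of a general positive definite symmetric part. Strikwerda, following Widlund (1978), uses Chebyshev polynomials and treats even and odd degrees separately. The underlying approximation problem was solved by Freund and Ruscheweyh (1986); see also Bos, Levenberg and Ortega-Cerdà (2020, section 4). Thus the bound in section 4 is not new, but we verify it directly, and it removes the distinction of cases.

## 2. Derivation of the Method

Write $B=I+S$. Since $S^T=-S$,

$$(2.1)\qquad (x,Bx)=|x|^2,\qquad B^TB=BB^T=I-S^2 .$$

Choose any $w^0$ and put $p^0=r^0=b-Bw^0$. While $r^k\ne0$, the method computes

$$(2.2)\qquad\begin{aligned}
&\text{a)}\quad w^{k+1}=w^k+\alpha_kp^k,\\
&\text{b)}\quad r^{k+1}=r^k-\alpha_kBp^k,\\
&\text{c)}\quad p^{k+1}=r^{k+1}-\beta_kp^k,\\
&\text{d)}\quad \alpha_k=|r^k|^2/|Bp^k|^2,\qquad \beta_k=1-\alpha_k .
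\end{aligned}$$

This is Strikwerda's algorithm (2.16), because $|Bp|^2=|p|^2+|Sp|^2$. By a) and b), $r^k=b-Bw^k$. With $p^{-1}=0$ and $\beta_{-1}=0$, step c) reads

$$(2.3)\qquad r^k=p^k+\beta_{k-1}p^{k-1},\qquad k\ge0 .$$

The choice of $\beta_k$ can be explained as follows. Regard the vectors as polynomials in $S$ applied to $r^0$, and suppose that $p^k$ is the even part of $r^k$. By b), the even part of $r^{k+1}$ is $(1-\alpha_k)p^k$. Step c) removes exactly this and leaves the odd part. At the next step even and odd change roles.

Only (2.1)–(2.3) are used below.

## 3. Orthogonality Relations

We now prove the main result.

### Theorem 3.1

*Let $S$ be a real skew-symmetric $N\times N$ matrix. For any $b$ and $w^0$, the algorithm (2.2) is well defined, has all $\alpha_k>0$, and stops with $r^L=0$ for some $L\le N$. For $0\le j<k\le L$,*

$$(3.1)\qquad (Bp^k,Bp^j)=0,$$

$$(3.2)\qquad (r^k,Bp^j)=0 .$$

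### Proof

Since $\alpha_k+\beta_k=1$, equations (2.2b), (2.2c) and (2.3) give

$$(3.3)\qquad p^{k+1}=r^k-p^k-\alpha_kSp^k=\beta_{k-1}p^{k-1}-\alpha_kSp^k .$$

Hence $p^k=f_k(S)r^0$, where the polynomial $f_k$ is even or odd as $k$ is. If $k-j$ is odd, then $M=f_k(-S)f_j(S)$ and $M(I-S^2)$ are odd polynomials in $S$. They are therefore skew-symmetric, and their quadratic forms vanish at $r^0$. That is,

$$(3.4)\qquad (p^k,p^j)=(Bp^k,Bp^j)=0\qquad\text{for }k-j\text{ odd}.$$

Now suppose that $k$ steps have been taken with positive step lengths, and that (3.2) holds for this $k$ and all $j<k$. For $k=0$ nothing is assumed.

By (3.4), we need to prove (3.1) only when $k-j$ is even, so that $j+1<k$. In that case

$$(Bp^k,Bp^j)=(Br^k,Bp^j)=\big(r^k,\,B(p^j-Sp^j)\big)=0 .$$

The first equality follows from (2.3) and (3.4), and the second from (2.1). The third follows from (3.2), since (3.3) makes $Sp^j$ a combination of $p^{j-1}$ and $p^{j+1}$.

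If $r^k\neq0$, then by (2.3) and (3.2)

$$(r^k,Bp^k)=(r^k,Br^k)=|r^k|^2>0 .$$

So $Bp^k\ne0$, the step length $\alpha_k$ is defined and positive, and its value makes $r^{k+1}=r^k-\alpha_kBp^k$ orthogonal to $Bp^k$. Also $r^{k+1}$ is orthogonal to $Bp^j$ for $j<k$, because both $r^k$ and $Bp^k$ are. This completes the induction.

Each step supplies a non-zero vector $Bp^k$ orthogonal to its predecessors, so there are at most $N$ steps. ∎

The remaining relations of Strikwerda's Theorem 3.2 follow directly, along with a minimum property.

### Theorem 3.2

*Under the hypotheses of Theorem 3.1, with all indices between $0$ and $L$,*

$$(3.5)\qquad (r^k,Br^j)=0\quad\text{for }j<k,$$

$$(3.6)\qquad (p^{k+1},p^k)=0,$$

$$(3.7)\qquad (r^k,r^j)=(r^k,r^0)\quad\text{for }j\le k .$$

*Moreover, if $f$ is a real polynomial of degree at most $m$ with $f(-1)=1$, then*

$$(3.8)\qquad |r^{k+m}|\le|f(S)r^k| .$$

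### Proof

Relation (3.6) is contained in (3.4). Let $K_n$ be the span of $p^0,\dots,p^{n-1}$. By (2.3), (2.2b) and (3.2),

$$r^n\in K_{n+1},\qquad r^n-r^0\in BK_n,\qquad r^n\perp BK_n .$$

These give (3.5) and (3.7). They also show that $r^n$ is the shortest vector in $r^0+BK_n$.

Write $f(\mu)=1+(1+\mu)g(\mu)$ with $\deg g<m$. By (3.3), $SK_n\subset K_{n+1}$ for $n\le L$, so $g(S)r^k\in K_{k+m}$. Thus $f(S)r^k=r^k+Bg(S)r^k$ lies in $r^0+BK_{k+m}$, which proves (3.8). ∎

With $r^k$ and $p^{k-1}$ fixed, every choice of $\alpha_k$ and $\beta_{k-1}$ gives a residual in $r^0+BK_{k+1}$. Hence the values (2.2d) minimize $|r^{k+1}|$, which is the property from which Strikwerda derived them.

## 4. The Rate of Convergence

Let $\Lambda$ be the spectral radius of $S$, and put

$$\rho=\Lambda\big/\big(\sqrt{1+\Lambda^2}+1\big),$$

so that $0\le\rho<1$. We set $r^k=0$ for $k>L$.

### Theorem 4.1

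*Under the hypotheses of Theorem 3.1, for $k\ge0$ and $m\ge1$,*

$$(4.1)\qquad |r^{k+m}|\le\frac{2\rho^m}{1+\rho^2}\,|r^k| .$$

### Proof

If $\Lambda=0$, then $S=0$ and $r^1=0$. We may therefore assume $\Lambda>0$, and also $k+m\le L$.

For complex $\mu$, let $z,\zeta$ be the roots of $t^2+(2\mu/\Lambda)t-1=0$. The sums $c_n=z^n+\zeta^n$ satisfy

$$c_0=2,\qquad c_1=-c_{-1}=-2\mu/\Lambda,\qquad c_{n+1}=c_1c_n+c_{n-1}.$$

Therefore

$$F(\mu)=z^{m-2}(z+\rho)^2+\zeta^{m-2}(\zeta+\rho)^2=c_m+2\rho c_{m-1}+\rho^2c_{m-2}$$

is a real polynomial in $\mu$ of degree at most $m$.

Every eigenvalue of $S$ has the form $\mu=-i\Lambda\sin\phi$ with $\phi$ real. The roots are then $e^{i\phi}$ and $-e^{-i\phi}$, so

$$|F(\mu)|\le|e^{i\phi}+\rho|^2+|e^{i\phi}-\rho|^2=2(1+\rho^2).$$

As $S$ is normal, $|F(S)r^k|\le2(1+\rho^2)|r^k|$.

At $\mu=-1$ the roots are $1/\rho$ and $-\rho$, because $1/\rho-\rho=2/\Lambda$. Hence $F(-1)=\rho^{-m}(1+\rho^2)^2$. Now take $f=F/F(-1)$ in (3.8). ∎

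The cases $m=1$ and $m=2$ give the two bounds of Strikwerda's Theorem 4.1, since

$$\frac{2\rho}{1+\rho^2}=\frac{\Lambda}{\sqrt{1+\Lambda^2}},\qquad
\frac{2\rho^2}{1+\rho^2}\le\frac{2\rho^2}{1+\rho^4}=\frac{\Lambda^2}{2+\Lambda^2}.$$

These bounds are to be read as non-strict inequalities. For $N=2$, the first is attained at the first step.

The case $k=0$ gives all three bounds of his Theorem 4.2, with no restriction on the parity of $m$. Indeed, the constant in (4.1) is no larger than any of

$$\frac{2\rho^m}{1+\rho^{2m}},\qquad \frac{2\rho^m}{1-\rho^{2m}},\qquad \frac{4\rho^m}{(1+\rho^2)(1+\rho^{2(m-1)})}.$$

The error $e^k=x-w^k$ satisfies $r^k=Be^k$, so it is controlled through

$$(4.2)\qquad |e^k|^2\le|r^k|^2\le(1+\Lambda^2)|e^k|^2 .$$

## 5. The Case with General Symmetric Part

Let $A=P+Q$ be a real $N\times N$ matrix, with $P$ symmetric positive definite and $Q$ skew-symmetric. For the system $Ay=c$, the method starts from any $w^0$, with $r^0=c-Aw^0$ and $p^0=P^{-1}r^0$. While $r^k\neq 0$, it computes

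$$(5.1)\qquad\begin{aligned}
&\text{a)}\quad w^{k+1}=w^k+\alpha_kp^k,\\
&\text{b)}\quad r^{k+1}=r^k-\alpha_kAp^k,\\
&\text{c)}\quad p^{k+1}=P^{-1}r^{k+1}-(1-\alpha_k)p^k,\\
&\text{d)}\quad \alpha_k=(r^k,P^{-1}r^k)/(Ap^k,P^{-1}Ap^k).
\end{aligned}$$

### Theorem 5.1

*For such $A$, the algorithm (5.1) is well defined and reaches the solution in at most $N$ steps. Up to termination,*

$$\begin{aligned}
(Ap^k,P^{-1}Ap^j)&=0&&\text{for }j\ne k,\\
(P^{-1}r^k,AP^{-1}r^j)=(P^{-1}r^k,Ap^j)&=0&&\text{for }j<k,\\
(p^k,Pp^j)&=0&&\text{for }k-j\text{ odd},\\
(r^k,P^{-1}r^j)&=(r^k,P^{-1}r^0)&&\text{for }j\le k .
\end{aligned}$$

*The estimate (4.1) holds in the norm $(r,P^{-1}r)^{1/2}$, with $\Lambda$ the spectral radius of $P^{-1/2}QP^{-1/2}$.*

### Proof

The operator $S=P^{-1}Q$ is skew-adjoint for the inner product $(u,Pv)$, and it is similar to $P^{-1/2}QP^{-1/2}$. Also $I+S=P^{-1}A$. In a basis orthonormal for this inner product, (5.1) is therefore (2.2) with residuals $P^{-1}r^k$. The assertions are (3.4) and Theorems 3.1, 3.2 and 4.1, written in the original coordinates. ∎

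## References

[1] L. Bos, N. Levenberg and J. Ortega-Cerdà (2020), Optimal polynomial prediction measures and extremal polynomial growth, arXiv:1912.12462.

[2] S. C. Eisenstat (2015), Equivalence of Krylov subspace methods for skew-symmetric linear systems, arXiv:1512.00311.

[3] S. C. Eisenstat, H. C. Elman and M. H. Schultz (1983), Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal., 20, pp. 345–357.

[4] R. Freund and S. Ruscheweyh (1986), On a class of Chebyshev approximation problems which arise in connection with a conjugate gradient type algorithm, Numer. Math., 48, pp. 525–542.

[5] R. Idema and C. Vuik (2023), A comparison of Krylov methods for shifted skew-symmetric systems, arXiv:2304.04092.

[6] J. C. Strikwerda (1981), A generalized conjugate gradient method for non-symmetric systems of linear equations, MRC Technical Summary Report #2290, University of Wisconsin–Madison.

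[7] O. Widlund (1978), A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM J. Numer. Anal., 15, pp. 801–812.
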